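# The RMR Complexity of Recoverable Mutual Exclusion under Correlated Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RMR complexity of $n$-process recoverable mutual exclusion (RME) is $\Theta(\log n/\log\log n)$ if processes crash individually, and $O(1)$ if they all crash together. We study every failure model in between. A failure model is a family of sets of sites that can go down simultaneously. Its *height* $h$ is the length of the longest sequence of these sets in which each set adds a new site.

We consider deterministic algorithms that use read, write, fetch-and-store, fetch-and-increment and compare-and-swap. If the algorithm is not told which process runs at which site, then the optimal worst-case RMR complexity is $\Theta(\min\{h,\log n/\log\log n\})$ for every failure model, in both the CC and the DSM model. A single algorithm, which uses unbounded memory, attains this bound for all failure models at once.

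For algorithms that know where each process runs, we prove a lower bound of $\Omega(\log\log h)$. So in either setting, constant RMR complexity is possible exactly when the height is bounded. We also show that $\log n$ fixed and known crash sets can make RME as hard as individual crashes do.

## 1 Introduction

In the recoverable mutual exclusion problem of Golab and Ramaraju [10], a process may crash, lose its local state and restart, while shared memory stays intact. The cost of an algorithm is the worst-case number of remote memory references (RMRs) in a passage. We call read, write, fetch-and-store (FAS), fetch-and-increment (FAI) and compare-and-swap (CAS) the *standard primitives*. All algorithms in this paper are deterministic.

With the standard primitives, the optimal cost is known in two failure models. If processes crash individually, it is $\Theta(\log n/\log\log n)$. The algorithms are due to Golab and Hendler [8] and to Jayanti, Jayanti and Joshi [11], and the lower bound to Chan and Woelfel [4]. If all processes crash simultaneously, the cost is $O(1)$. This was first shown with a failure detector [9] and later without one [12] (see also [6]).

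Chan and Woelfel observed that their bound separates the two models. This leaves open which feature of a failure model makes RME expensive. Many systems fit neither model: the threads of a program die together, so do the programs on a host, and hosts depend on overlapping sets of switches and power supplies. The system-wide algorithms give no guarantee for such systems. The bounds for individual crashes gain nothing from correlation. This includes the failure-adaptive bound of Dhoked and Mittal [7], which counts every crashed process separately.

We describe a system by a set of *sites* and a family $\mathcal F$ of sets of sites, the *failure model*. A *placement* assigns a site to each process, and several processes may share a site. A crash step selects a set $S\in\mathcal F$ and crashes all processes at the sites in $S$. Any number of crash steps may occur. Set systems have long been used to describe dependent failures in quorum systems and consensus [13, 15].

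A sequence $S_1,\dots,S_h\in\mathcal F$ is *growing* if each $S_i$ contains a site that lies in none of $S_1,\dots,S_{i-1}$. The *height* of $\mathcal F$ is the supremum of the lengths of its growing sequences. For example:

- System-wide crashes have height $1$.
- A partition into $k$ failure domains has height $k$. Individual crashes are the case $k=n$.
- If every crash spares at most $t$ sites, the height is at most $t+1$.

**Theorem 1.** *Let $\mathcal F$ be a failure model of height $h\ge1$. Among the $n$-process RME algorithms that use the standard primitives and are correct under $\mathcal F$ for every placement, the optimal RMR complexity is*
$$\Theta\big(\min\{h,\ \log n/\log\log n\}\big)$$
*in the CC and the DSM model. The lower bound needs only mutual exclusion and deadlock-freedom. The upper bound is attained by one algorithm that does not depend on $\mathcal F$. This algorithm is starvation-free, satisfies critical section re-entry, and uses unbounded memory.*

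The two known RMR bounds are the cases $h=1$ and $h=n$. To our knowledge, no earlier algorithm attains even these two simultaneously.

The upper bound holds for each execution separately, with $h$ the height of the family of sets that actually crash. In particular, $f$ crash steps cost $O(\min\{f+1,\log n/\log\log n\})$ RMRs per passage, however many processes each step kills.

The lower bound of Theorem 1 uses the fact that the algorithm does not know the placement. Our second theorem concerns algorithms that are tailored to one placement. In that case we may take the sites to be the processes themselves. The *pattern* of a process is the collection of sets in $\mathcal F$ that contain it.

**Theorem 2.** *Let $\mathcal F$ be a family of $m\ge2$ sets of processes. Let $h$ be its height, and let $a$ be the number of distinct patterns. Every deadlock-free RME algorithm for $\mathcal F$ that uses the standard primitives has RMR complexity*

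*(a) $\Omega(\log\log h)$, and*

*(b) $\Omega(\log a/\log m)$*

*in the CC and the DSM model.*

Together with the algorithm, part (a) gives a dichotomy. A sequence of families $\mathcal F_n$ over $n$ processes admits RME from the standard primitives with $O(1)$ RMRs if and only if its heights are bounded. We do not claim that (a) is tight.

Part (b) shows that knowing the placement may not help at all. Let $n=2^m$, and let the $i$-th crash set consist of the processes whose ID has a $1$ in bit $i$. These $\log n$ sets already force $\Omega(\log n/\log\log n)$ RMRs.

For smaller heights, let the processes be the points of $\{1,\dots,q\}^d$, where $q\ge d\ge2$, and take the crash sets $\{x:x_i\ne c\}$. Each set in a growing sequence either fixes one more coordinate of the surviving points or leaves no survivor, so $h=d+1$. Since $a=q^d$ and $m\le q^2$, the RMR complexity is $\Theta(h)$ even though the placement is known.

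The lower bound of Theorem 1 also extends to other primitives.

**Theorem 3.** *Let $\mathcal F$ have height $h\ge1$. Suppose that each object stores at most $w$ bits and supports arbitrary deterministic single-object operations. Then every deadlock-free $n$-process RME algorithm that is correct under $\mathcal F$ for every placement has RMR complexity $\Omega(\min\{h,\ \log n/\log(w+\log n)\})$ in the CC and the DSM model.*

For individual crashes, this is the theorem of Chan, Giakkoupis and Woelfel [3].

Our algorithm builds on queue locks [5, 14], on the replacement of a damaged queue by that of a new epoch [9, 12], and on levels of filters in front of a base lock [7]. It detects a successful CAS after a crash in the manner of [2]. The main new point is a filter that a process can fail to pass only by *surviving* the crash of another user of that filter. This ties the number of levels to the height.

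Our lower bounds use the round structure of Anderson and Kim [1]. From Chan and Woelfel [4] they take the idea of hiding a step behind a process that then crashes, and the family of executions indexed by sets of active processes. We give a self-contained version of that argument in which the choice of the processes to crash can be constrained.

## 2 Preliminaries

There are $n\ge2$ asynchronous processes, which apply atomic operations to shared objects. The operation $\mathrm{FAS}(R,x)$ writes $x$ to $R$ and returns the old value. The operation $\mathrm{FAI}(R)$ returns the old value and increments it if it is an integer. The operation $\mathrm{CAS}(R,x,x')$ writes $x'$ if $R$ has value $x$, and reports whether it did so. Except in Theorem 3, the number and the size of objects are unrestricted. Logarithms are to base 2.

A process leaves the *remainder section* by calling Enter(). When this call returns, the process is in the *critical section*. It then calls Exit(), which takes it back to the remainder section.

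A crash step for $S\in\mathcal F$ affects the processes that are placed in $S$ and are outside the remainder section. Each of them is reset to a state that depends only on its ID, and calls Recover(). In our algorithm, as in [7, 10], it then continues with Enter(), the critical section and Exit(). The lower bounds make no assumption about how it continues.

A *passage* begins when a process leaves the remainder section or restarts. It ends when the process crashes or returns to the remainder section. A *super-passage* lasts from leaving the remainder section until returning to it.

*Mutual exclusion* means that at most one process is in the critical section at any time. *Critical section re-entry* means that a process that crashes in the critical section is the next to enter it. The liveness conditions concern executions with finitely many crash steps in which all processes outside the remainder section keep taking steps. *Deadlock-freedom* means that whenever a super-passage is in progress, some super-passage later ends. *Starvation-freedom* means that every super-passage ends.

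In the distributed shared memory (DSM) model, each object lies in the segment of one process, and an access by any other process is an RMR. In the cache-coherent (CC) model, every operation other than a read is an RMR and invalidates all cached copies of its object. A read leaves the reader with a valid copy, and is an RMR unless the reader already had one. The *RMR complexity* of an algorithm is the maximum number of RMRs in a passage, over all permitted placements and executions.

## 3 The RME Upper Bound Proof

**The base lock.** We use the following result of Dhoked and Mittal [7].

> There is a starvation-free $n$-process RME algorithm $B$ with critical section re-entry that tolerates individual crashes and uses read, write, FAS and CAS. If at most $c$ super-passages of $B$ are in progress at any time, then each passage of $B$ incurs $O(\min\{c,\log n/\log\log n\})$ RMRs in the CC and the DSM model.

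A crash step of any failure model amounts to a sequence of individual crashes, so $B$ is correct in all our executions.

**Signals.** We also use the signal objects of [11]. A signal consists of a bit, initially false, and a pointer, initially null.

- The method set() writes true to the bit and then reads the pointer. If the pointer is not null, it raises the flag that the pointer refers to.
- The method wait() allocates a fresh flag in the caller's segment, writes its address to the pointer, and then reads the bit. If the bit is false, it spins until the flag is raised.

In our algorithm, at most one process ever waits on a given signal. Both methods cost $O(1)$ RMRs in both models. A wait() returns only if the bit is true, and it does not spin if the bit was true when it began.

Once some set() has completed, no wait() blocks forever. Indeed, a waiter that reads false has published its flag before any set() wrote the bit, so a set() that completes finds the flag.

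### 3.1 Overview of the Proof

We put a filter in front of $B$ that admits at most $h+1$ processes at a time. The filter has $\ell=\lceil\log n/\log\log n\rceil$ levels. Each level has a *main queue*, and only the head of a main queue may use $B$. A process that fails at all $\ell$ levels goes to $B$ directly, but this cannot happen if $h<\ell$.

A process joins a main queue by a CAS. It can recover from a crash at any point, because it records its predecessor before the CAS. However, the CAS may fail under contention.

To prevent this, processes take turns by way of an *auxiliary queue*, which they join by a FAS. A crash can break an auxiliary queue, and we do not repair it. The recovering process advances the level's *epoch*, which selects a fresh auxiliary queue, and then releases its successor in the old one.

A process makes four attempts at a level before it moves to the next. Crashes that happened before it arrived can spoil at most three attempts. So four failures mean that another process crashed at this level in the meantime. A process that has to join again after a crash starts over at level 0. From these two facts we deduce that a passage reaches level $j$ only after surviving a growing sequence of $j$ crashes.

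### 3.2 Proof Details

**Shared objects.** A *record* has fields *level*, *epoch* and *pred*, a Boolean *linked* that is initially false, and two signals, *turn* and *done*. Records and flags are never reused. A process takes them from an infinite array of its own, advancing a counter in shared memory before each use. The other objects are:

- Epoch[$j$] for each level $j$, initially 0.
- Tail[$j,e$] for each level $j$ and each $e\ge0$, initially $\bot$.
- Last[$j$] for each level $j$, initially a dummy record whose *done* signal is set.
- Cur[$p$] for each process $p$, initially $\bot$. The value $\top$ means that $p$ bypasses the filter.

The code for process $p$ follows. Conditions are evaluated from left to right.

```
Recover():
 1  u ← Cur[p]
 2  if u is a record then
 3      CAS(Epoch[u.level], u.epoch, u.epoch + 1)
 4      u.turn.set()
 5      if u.done.bit then { u.done.set(); Cur[p] ← ⊥ }
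 6      else if Last[u.level] ≠ u and not u.linked then Cur[p] ← ⊥

Enter():
 7  if Cur[p] = ⊥ then Join()
 8  u ← Cur[p]
 9  if u ≠ ⊤ then u.pred.done.wait()
10  B.Recover(); B.Enter()

Exit():
11  B.Exit()
12  u ← Cur[p]; if u ≠ ⊤ then u.done.set()
13  Cur[p] ← ⊥

Join():
14  for j ← 0 to ℓ − 1 do
15      repeat 4 times: if Attempt(j) then return
16  Cur[p] ← ⊤

Attempt(j):
17  e ← Epoch[j]
18  u ← new record with level j and epoch e; Cur[p] ← u
19  v ← FAS(Tail[j,e], u)
20  if v ≠ ⊥ then v.turn.wait()
21  x ← Last[j]; ok ← false
22  if Epoch[j] = e then
23      u.pred ← x; x.linked ← true
24      ok ← CAS(Last[j], x, u)
25  u.turn.set()
26  return ok
```

**Correctness.** A record is *installed* if line 24 writes it to Last[$j$]. Only the attempt that creates a record can install it. Hence the successive values $u_0,u_1,\dots$ of Last[$j$] are distinct, and $u_i.\mathit{pred}=u_{i-1}$. This sequence is the main queue of level $j$.

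**Lemma 4.** *(a) If a record $u$ of $p$ is installed, then Cur[$p$] $=u$ until $p$ completes a call of $u$.done.set(). The value read in line 8 is $\top$ or an installed record whose done bit is false.*

*(b) While $p$ has a super-passage of $B$ in progress, Cur[$p$] is either $\top$ or the first record in its main queue whose done bit is false.*

*Proof.* (a) Suppose that $u$ is installed. Then line 6 either finds $u$ in Last or finds $u.\mathit{linked}$ true, because a process that replaces $u$ executes line 23 first. If $u$ is not installed, then nobody has read it from Last, so line 6 clears Cur[$p$].

Lines 5 and 13 remove a record only after a completed call of done.set(). Lines 16 and 18 overwrite only $\bot$ or the record of a failed attempt. Finally, only $p$ writes the done bits of its records, and line 5 removes a record whose bit is true. Both claims follow.

(b) The done bit of $u_i$ is first written in line 12. By then its owner has passed line 9 and has finished a super-passage of $B$. So the done bits of a main queue become true in order.

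When $p$ begins a super-passage of $B$ with Cur[$p$] $=u_i$, the bit of $u_{i-1}$ is true and the bit of $u_i$ is false. By (a), neither Cur[$p$] nor the bit of $u_i$ changes until that super-passage ends. The value $\top$ is removed only in line 13. ∎

**Lemma 5.** *The algorithm satisfies mutual exclusion, critical section re-entry and starvation-freedom, under arbitrary crashes.*

*Proof.* The critical section is that of $B$, which gives the first two properties. For the third, consider an execution with finitely many crash steps in which all processes outside the remainder section keep taking steps. A process can block only in line 20, in $B$, or in line 9.

Order the records swapped into Tail[$j,e$] by the times of their FAS operations. We show by induction that a call of $u$.turn.set() completes for each such record $u$. By the induction hypothesis, the owner $p$ of $u$ does not wait forever in line 20. So it either completes line 25 or crashes first. In the second case Cur[$p$] remains $u$ until $p$ completes line 4, which it eventually does. Thus line 20 never blocks forever.

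By Lemma 4(b), a process that crashes during a super-passage of $B$ returns to line 10 without spinning. So the starvation-freedom of $B$ applies, and every super-passage of $B$ ends.

Now use induction along a main queue. Suppose that the done signal of $u_{i-1}$ has been set by a completed call, or that $u_{i-1}$ is the dummy. Then the owner of $u_i$ eventually passes line 9 and finishes a super-passage of $B$. By Lemma 4(a), it completes $u_i$.done.set() in line 12 or line 5. Thus line 9 never blocks forever. ∎

**Failed attempts.** A record $u$ of $p$ is *abandoned* by a crash step if that step ends the passage that created $u$, and Cur[$p$] $=u$ at that time. Line 3 is executed only for abandoned records. It is the only line that changes an epoch, so epochs never decrease. After line 3 has been executed for $u$, we have Epoch[$u.\mathit{level}$] $>u.\mathit{epoch}$, whether or not the CAS succeeded.

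**Lemma 6.** *If a passage fails four attempts at level $j$, then some record of level $j$ is abandoned between the start of the first attempt and the end of the fourth.*

*Proof.* Suppose not. Let $p$ be the process, and let $e_0$ be the value of Epoch[$j$] at the start of the interval. Every record of level $j$ that was abandoned earlier has epoch at most $e_0$. So Epoch[$j$] $\le e_0+1$ throughout the interval, and it changes at most once.

Hence Epoch[$j$] is constant during each of at least three of the attempts. Two of these have the same epoch $e$. Consider either one, and let $u$ be its record.

The test in line 22 succeeds, so the CAS in line 24 fails. Thus another record $u'$ is installed between $p$'s executions of lines 21 and 24. Its epoch $e'$ is at most $e$.

Suppose that $e'=e$. Until the end of $p$'s attempt we have Epoch[$j$] $\le e$. So nobody has executed line 3 for a record of level $j$ and epoch $e$, and the turn bits of these records have been written only in line 25. By induction along the FAS order on Tail[$j,e$], an attempt passes line 20 only after all earlier attempts in that order have reached line 25. Therefore $u'$ is installed before $p$ executes line 21 or after $p$ executes line 24, a contradiction.

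So $e'<e$. Let $\tau$ be the step that changes Epoch[$j$] to $e$. The owner of $u'$ passed the test in line 22 before $\tau$, so it read Last[$j$] before $\tau$. Its CAS succeeded after $\tau$. Since the values of Last[$j$] never repeat, this CAS is the *first* change of Last[$j$] after $\tau$.

That single step cannot lie within both of $p$'s attempts, so we have a contradiction. ∎

A passage *reaches level $j$*, for $0\le j\le\ell$, at the moment when it has failed $4j$ attempts.

**Lemma 7.** *When a passage reaches level $j$, there have been $j$ crash steps during that passage whose sets, in order of occurrence, form a growing sequence.*

*Proof.* We use induction on $j$, for all passages at once. The case $j=0$ is trivial.

Suppose that a passage $\phi$ reaches level $j+1$. By Lemma 6, a crash step $\tau$ abandons a record of level $j$ while $\phi$ makes its attempts at that level. Let $S$ be the set of $\tau$. Let $\psi$ be the passage that created the record, and let $v$ be the site of its process. Then $v\in S$.

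Immediately before $\tau$, both $\phi$ and $\psi$ are in progress, and both have reached level $j$. Apply the induction hypothesis to *whichever of the two began later*. This gives crash steps before $\tau$ whose sets $S_1,\dots,S_j$ form a growing sequence. These steps occur during both passages.

None of them ended $\psi$, so $v\notin S_1\cup\dots\cup S_j$. Hence $S_1,\dots,S_j,S$ is growing, and all $j+1$ steps occur during $\phi$. ∎

**Analysis.** Each attempt costs $O(1)$ RMRs, and so does the rest of the code outside $B$.

If $h\ge\ell$, then a passage makes at most $4\ell$ attempts and incurs $O(\log n/\log\log n)$ RMRs in $B$.

If $h<\ell$, then by Lemma 7 no passage reaches level $h+1$. So a passage makes at most $4(h+1)$ attempts, line 16 is never executed, and only levels $0,\dots,h$ are used. By Lemma 4(b), at most $h+1$ super-passages of $B$ are in progress at any time. A passage therefore incurs $O(h+1)$ RMRs in $B$ as well.

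This proves the upper bound of Theorem 1. The argument refers only to the sets that actually crash in the execution.

## 4 The RME Lower Bound Proofs

**Assumptions.** Fix an algorithm. An execution is *legal* if the failure model permits it. For Theorems 1 and 3 this means under some placement, and for Theorem 2 it means under the given one. Appending non-crash steps to a legal execution keeps it legal. We assume the following.

- (A1) In legal executions, the algorithm satisfies mutual exclusion and deadlock-freedom, and each passage incurs at most $r$ RMRs.
- (A2) We schedule each process for at most one super-passage.
- (A3) A write is treated as a FAS whose response is ignored. So there are four types of standard operations.

### 4.1 Overview of the Proof

We maintain a set of *active* processes that have not noticed one another. For each subset of them there is an execution in which exactly that subset is competing. Each round discards some active processes and makes each remaining one incur another RMR.

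If the active processes are about to access many different objects, then many of them can take a step unnoticed. Otherwise we form groups of processes that are about to access the same object. In each group, a few *alpha processes* can conceal the step of any one of many *candidates*. The alpha processes of all groups then crash, if necessary, and finish. Only afterwards do we choose one candidate per group, among those that no alpha process could have noticed.

All crashes of a round happen at one point, and they must hit the alpha processes and spare the candidates. The three theorems differ in how we arrange this. With an unknown placement, we put the alpha processes of round $i$ at the $i$-th site of a growing sequence. With a known placement, we choose the groups and their alpha processes to fit the available crash sets.

### 4.2 Proof Details

**Invariants.** A *family* consists of a set $A$ of active processes, a finite execution $E_T$ for each $T\subseteq A$, and a label $\lambda(R)\in A\cup\{\bot\}$ for each object $R$.

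In the DSM model, an object is *familiar* to $p$ if it lies in $p$'s segment. In the CC model, it is familiar to $p$ if $p$ accesses it in $E_{\{p\}}$.

The family is *$i$-compliant* if the following hold.

- (I1) Each $E_T$ is legal. At its end, exactly the processes in $T$ are outside the remainder section.
- (I2) Each $p\in A$ performs the same operations and gets the same responses in all $E_T$ with $p\in T$. In each of these executions it incurs at least $i$ RMRs, does not crash, and does not call Exit().
- (I3) The value of $R$ at the end of $E_T$ depends only on whether $\lambda(R)\in T$.
- (I4) If $R$ is familiar to $p\in A$, then $\lambda(R)\in\{p,\bot\}$.

If an $i$-compliant family has an active process, then $r\ge i$. In the CC model, at most $r$ objects are familiar to an active process, because its first access to each object is an RMR.

To *restrict* a family to $A'\subseteq A$, keep the executions $E_T$ with $T\subseteq A'$ and replace every label outside $A'$ by $\bot$. This preserves the invariants. We say that the processes in $A\setminus A'$ are *discarded*.

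**Base Case.** Take any set $A$. Let $E_T$ consist of the processes in $T$ calling Enter(), without any shared memory step, and let all labels be $\bot$. This family is 0-compliant.

**Setup Phase.** In the DSM model, a step is *cheap* if it accesses the process's own segment. In the CC model, it is cheap if it reads an object that the process has read before, and the object has the value that the process last read from it.

A step that is not cheap is an RMR, even if other processes take steps first. This is clear in the DSM model and for operations other than reads. For a read in the CC model, the process has no valid copy, and steps of other processes cannot give it one.

A compliant family is *ready* if, at the end of every $E_T$, each $p\in T$ is still in Enter() and its next step is not cheap. Restriction preserves readiness.

**Lemma 8.** *An $i$-compliant family with $N$ active processes can be turned, without crashes, into a ready $i$-compliant family with at least $N-1$ active processes.*

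*Proof.* For each $p\in A$, run $p$ alone after $E_{\{p\}}$ until it is in the critical section or its next step is not cheap. All other processes are in the remainder section, so by deadlock-freedom this takes finitely many steps. Append these steps to $E_T$, for each $p\in T$ in turn.

The steps of $p$ access only objects familiar to $p$. By (I3) and (I4), these objects have the same values at the ends of $E_T$ and $E_{\{p\}}$. The appended steps of other processes do not change them, since those steps are reads (CC) or access other segments (DSM). So $p$ behaves in the same way for every $T\ni p$, and it stops for the same reason.

In the DSM model, give the label $p$ to all objects in the segment of each $p\in A$. The invariants then hold. By mutual exclusion in the extended $E_A$, at most one process is in the critical section. Discard it. ∎

Applying the lemma to a base family with two active processes shows that $r\ge1$.

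**Decision Phase.** In a ready family, let $R_p$ be the object that $p$ accesses next. A *group* is a set of active processes that have the same next object $R$, where $\lambda(R)=\bot$.

**Lemma 9.** *Let a ready family have $N$ active processes, and let $k\ge1$ be an integer. Then either there are at least $N/(16k)$ distinct objects $R_p$, or some restriction has at least $N/(8k)$ disjoint groups of size $k$. For the standard primitives, we can also require that all members of these groups are about to apply operations of one type.*

*Proof.* Suppose that there are $D<N/(16k)$ distinct objects $R_p$. Discard the labels of these objects, which are at most $D$ processes. For the standard primitives, keep only the processes with the most frequent operation type.

For each object, form as many groups of size $k$ as possible. The groups together contain at least $(N-D)/4-kD\ge N/8$ processes. ∎

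**Low Contention Phase.**

**Lemma 10.** *Suppose that a ready $i$-compliant family has $D$ active processes with distinct next objects. Then, without crashes, we obtain an $(i+1)$-compliant family with at least $D/(2r+3)$ active processes.*

*Proof.* Form a graph on these $D$ processes. Join $p$ and $q\neq p$ if $\lambda(R_p)=q$ or if $R_p$ is familiar to $q$.

The first condition gives at most $D$ edges. The second gives at most $D$ edges in the DSM model. It gives at most $rD$ edges in the CC model, because the objects $R_p$ are distinct. The average degree is thus at most $2r+2$. By Turán's theorem there is an independent set of size at least $D/(2r+3)$. Restrict the family to it.

Now $\lambda(R_p)\in\{p,\bot\}$ for each active $p$. Append to each $E_T$ one step of every $p\in T$, and set $\lambda(R_p)=p$.

The steps access distinct objects. By (I3), the response of $p$ and the new value of $R_p$ are the same for all $T\ni p$. For $T\not\ni p$, the value of $R_p$ is unchanged. Each step is an RMR, so (I1)–(I3) hold for $i+1$. Invariant (I4) holds because $R_p$ is familiar to no other active process. ∎

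**High Contention Phase.** Let $G$ be a group with next object $R$, and let $y$ be a value of $R$. A *cover* of $G$ at $y$ consists of:

- disjoint sets $X,Z\subseteq G$, the alpha processes and the candidates;
- a sequence $\sigma$ of distinct processes from $X$; and
- for each $z\in Z$, a sequence $\sigma^z$ of distinct processes from $X\cup\{z\}$ that contains $z$.

We require that, if the processes of a sequence apply their pending operations in order, starting from the value $y$, then all these sequences leave the same value in $R$.

The cover is *silent* if each alpha process takes the same steps and gets the same responses in all the sequences. It is a *$\mu$-cover* if $|X|\le\mu$ and $|Z|\ge4r\mu$.

**Lemma 11.** *Let all members of $G$ be about to apply standard operations of one type, and let $y$ be any value.*

*(a) If the type is read or CAS and $|G|\ge8r$, then $G$ has a silent 1-cover at $y$.*

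*(b) If the type is FAS or FAI, then for every $\alpha\in G$ and $Z\subseteq G\setminus\{\alpha\}$ there is a cover at $y$ with $X=\{\alpha\}$ and candidate set $Z$.*

*Proof.* (a) Suppose that at least $4r$ of the operations leave $y$ unchanged. Let $Z$ be their processes, let $X$ and $\sigma$ be empty, and let $\sigma^z=(z)$.

Otherwise, at least $4r+1$ processes are about to apply a CAS that replaces $y$ by a different value. Let $\alpha$ be one of them and let $Z$ be the others. Take $X=\{\alpha\}$, $\sigma=(\alpha)$ and $\sigma^z=(\alpha,z)$. The CAS of $\alpha$ always succeeds, and that of $z$ fails.

(b) Let $\sigma=(\alpha)$. Take $\sigma^z=(z,\alpha)$ for FAS, and $\sigma^z=(z)$ for FAI. ∎

The next lemma plays the role of the process-hiding lemma of [3]. It is needed only for Theorem 3.

**Lemma 12.** *Suppose that $R$ has at most $2^w$ values. Let $\mu=4w$ and $|G|=16r\mu^2$. Then $G$ has a $\mu$-cover at every value $y$.*

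*Proof.* Split $G$ into parts $G_1,\dots,G_\mu$ of size $16r\mu$. For $x\in G_1\times\dots\times G_\mu$ and $b\in\{0,1\}^\mu$, let $\sigma(x,b)$ list the processes $x_j$ with $b_j=1$ in order of $j$. Let $Y(x,b)$ be the value that this sequence produces from $y$, and let
$$C(x,b)=\{b':Y(x,b')=Y(x,b)\}.$$
Call an index $j$ *fixed* for $(x,b)$ if $b'_j=b_j$ for all $b'\in C(x,b)$.

At most $\log(2^\mu/|C(x,b)|)$ indices are fixed. For given $x$ and uniformly random $b$, the expectation of this quantity is the entropy of $Y(x,b)$, which is at most $w$. So if $x$, $b$ and $j$ are uniform and independent, then $j$ is fixed with probability at most $1/4$. Hence, with probability at least $1/4$, we have $b_j=0$ and $j$ is not fixed.

Choose $j$, $b$ and $(x_l)_{l\ne j}$ so that this event holds for at least a quarter of the choices of $x_j\in G_j$. Let $Z$ be the set of these choices, so that $|Z|\ge4r\mu$. Let $X=\{x_l:l\ne j\}$.

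Since $b_j=0$, the sequence $\sigma=\sigma(x,b)$ does not depend on $x_j$. For $x_j=z\in Z$, there is some $b'\in C(x,b)$ with $b'_j=1$. Take $\sigma^z=\sigma(x,b')$. ∎

Now consider disjoint groups $G_1,\dots,G_g$ in a ready family. Their objects $R_1,\dots,R_g$ need not be distinct. These objects have label $\bot$, so their values are the same at the end of every $E_T$.

We choose covers *in succession*. This means that the cover $(X_j,Z_j,\sigma_j,(\sigma^z_j)_z)$ of $G_j$ is taken at the value that $R_j$ has after $\sigma_1,\dots,\sigma_{j-1}$. Let $H=\bigcup_jX_j$.

We say that $H$ *can be crashed* if the following holds for every $T\subseteq\bigcup_jZ_j$. After $E_{H\cup T}$ and at most one more step of each process in $H\cup T$, it is legal to append crash steps that crash all of $H$ and none of $T$.

**Lemma 13.** *Suppose that $g$ disjoint groups of a ready $i$-compliant family have $\mu$-covers chosen in succession. If all covers are silent, or if $H$ can be crashed, then we obtain an $(i+1)$-compliant family with at least $g/2$ active processes.*

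*Proof.* We first build a reference execution. It starts with $E_H$ and continues with $\sigma_1,\dots,\sigma_g$. Unless all covers are silent, it then crashes $H$. Finally, it runs the processes of $H$ in round-robin order until all of them are in the remainder section. By (I1) and deadlock-freedom, this last schedule $\rho$ is finite.

Call a candidate *exposed* if it is the label of an object accessed during $\rho$. Each $\alpha\in H$ takes steps in at most two passages, and so incurs at most $2r$ RMRs in the reference execution. In the CC model it therefore accesses at most $2r$ objects. In the DSM model it accesses at most $2r$ objects outside its segment, and by (I4) the objects inside its segment have label $\alpha$ or $\bot$.

Thus at most $2r\mu g$ candidates are exposed. Each $Z_j$ has at least $4r\mu$ members, so at least $g/2$ of these sets contain a candidate that is not exposed. Choose one such candidate $z_j$ from each of them, and let $A'$ be the set of chosen candidates.

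For $T\subseteq A'$, define $E'_T$ as follows.

1. Start with $E_{H\cup T}$.
2. For $j=1,\dots,g$, run $\sigma_j^{z_j}$ if $z_j$ is defined and lies in $T$. Otherwise run $\sigma_j$.
3. Unless all covers are silent, crash $H$ and spare $T$.
4. Run $\rho$.

We compare $E'_T$ with the reference execution. Each process takes at most one step in part 2, so it applies the operation that it was about to apply. By induction on $j$, the objects $R_1,\dots,R_g$ have the same values in both executions after the $j$-th sequence. In particular, the response of $z_j$ is the same for all $T\ni z_j$. Its step is an RMR because the family was ready. This gives (I2).

At the start of part 4, each process in $H$ has the same state in both executions, either because it has just crashed or because its cover is silent. Each object that $\rho$ accesses in the reference execution also has the same value in both. For $R_1,\dots,R_g$ we have just shown this. For the other objects it follows from (I3), since no process in $T$ is exposed.

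Hence $\rho$ produces the same operations and responses in both executions, and all of $H$ returns to the remainder section. This gives (I1).

Replace every label outside $A'$ by $\bot$. Each object $R_j$ and each object accessed during $\rho$ now has label $\bot$, and its final value does not depend on $T$. Any other object keeps the value that it had at the end of $E_{H\cup T}$. That value depends only on whether the object's new label lies in $T$. This gives (I3).

Finally, the only object that can have become familiar to $z_j$ is $R_j$, whose label is $\bot$. This gives (I4). ∎

**Analysis.** A round consists of the setup phase and one contention phase. Let $N_i$ be the number of active processes after $i$ rounds. If $N_i\ge2$, then at least $N_i/2$ of them remain after the next setup phase.

*Proof of the lower bound of Theorem 1, and of Theorem 3.* We may assume that $h$ is finite, by replacing it with $n$ otherwise. Fix a growing sequence $S_1,\dots,S_h$, and sites $v_i\in S_i\setminus(S_1\cup\dots\cup S_{i-1})$. Let $k=8r$ for the standard primitives, and let $k=256rw^2$ for $w$-bit objects.

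Start with all $n$ processes active. In each round, apply Lemmas 8 and 9. Then apply either Lemma 10, or Lemma 13 with covers from Lemma 11 or Lemma 12. In Lemma 11(b), take any $\alpha\in G$ and $Z=G\setminus\{\alpha\}$.

We check that $H$ can be crashed in every round $i\le h-1$. For $j\le i$, let $H_j$ be the set crashed in round $j$, which is empty if that round has no crash. These sets are disjoint. Place $H_j$ at $v_j$, and place all other processes at $v_h$.

At the crash of round $j$, every process outside the remainder section either belongs to $H_j$ or is placed at a site $v_l$ with $l>j$. So one crash step for $S_j$ crashes exactly $H_j$. All the executions in question are therefore legal under this placement.

It follows that $N_{i+1}\ge N_i/K$ whenever $N_i\ge2$ and $i+1\le h-1$, where $K=32k(2r+3)$. Hence
$$r\ \ge\ \min\{h-1,\ \lfloor\log n/\log K\rfloor\}.$$
If $r>\log n$, there is nothing to prove. Otherwise $\log K$ is $O(\log\log n)$ for the standard primitives, and $O(\log(w+\log n))$ for $w$-bit objects. Together with $r\ge1$, this gives both bounds. ∎

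*Proof of Theorem 2(a).* Fix a growing sequence $S_1,\dots,S_h$, and processes $p_i\in S_i\setminus(S_1\cup\dots\cup S_{i-1})$. Start with $A=\{p_1,\dots,p_h\}$.

Suppose that $N$ processes are active after a setup phase. If they have at least $\sqrt N$ distinct next objects, apply Lemma 10.

Otherwise, more than $\sqrt N$ of them have the same next object. Discard the label of this object. Among the remaining processes that are about to access it, keep those with the most frequent operation type. This leaves $M\ge(\sqrt N-1)/4$ processes. Form $g=\lfloor M/(8r)\rfloor$ groups of size $8r$, so that each group contains exactly one of the $g$ remaining processes with the smallest indices.

If the type is read or CAS, use silent covers. If it is FAS or FAI, use Lemma 11(b) with those $g$ processes as the alpha processes and all other group members as the candidates. Every candidate then has a larger index than every alpha process. So the crash steps for the sets $S_i$ with $p_i\in H$ crash all of $H$ and no candidate. In both cases, Lemma 13 leaves at least $g/2$ active processes.

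Thus there is an absolute constant $c\ge2$ such that $N_i\ge(cr)^6$ implies
$$N_{i+1}\ \ge\ \sqrt{N_i}/(cr)\ \ge\ N_i^{1/3}.$$
If $h^{3^{-r}}\ge(cr)^6$, then some process is still active after $r+1$ rounds, which is impossible. Hence $\log h<6\cdot3^r\log(cr)$, and so $r=\Omega(\log\log h)$. ∎

*Proof of Theorem 2(b).* Start with one active process of each pattern, so that $N_0=a$. In each round, apply Lemmas 8 and 9 with $k=4rm+2\ge8r$. If there are many distinct next objects, apply Lemma 10. If the groups apply reads or CAS operations, apply Lemma 13 with silent covers.

Suppose that the groups apply FAS or FAI. We claim that for each group $G$ there is a set $S\in\mathcal F$ with $G\cap S\ne\emptyset$ and $|G\setminus S|\ge4r$. Otherwise, every set that meets $G$ misses fewer than $4r$ of its members. Then at least $k-4rm=2$ members of $G$ lie in all the sets that meet $G$. These two have the same pattern, a contradiction.

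Some set $S$ has this property for at least a $1/m$ fraction of the groups. Keep only these groups. In each of them, choose $\alpha\in G\cap S$ and $Z=G\setminus S$, and use Lemma 11(b). A crash step for $S$ crashes all of $H$ and no candidate, so Lemma 13 applies.

In all cases $N_{i+1}\ge N_i/K$ whenever $N_i\ge2$, where $K=32km(2r+3)$. Thus $r\ge\lfloor\log a/\log K\rfloor$. If $r\ge\log a$, there is nothing to prove. Otherwise $r<m$, because $a\le2^m$, and so $\log K=O(\log m)$. Together with $r\ge1$, this gives the bound. ∎

## 5 Conclusion

For deterministic algorithms that use the standard primitives and do not know the placement, the height of a failure model determines the RMR complexity of RME up to a constant factor. Whether or not the placement is known, bounded height is exactly the condition for constant RMR complexity.

Two questions remain open. First, our algorithm never reuses records or epochs, and we do not know whether its bound can be attained in bounded space. Second, for a known placement, the lower bounds of Theorem 2 match the upper bound for some families but not in general. It would be interesting to find the parameter of $\mathcal F$ that determines the complexity in that setting.
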